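# Constructive Duality in Separable Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $n$ nonconvex block functions subject to $m$ separable constraints with real data. Each block can change each constraint by at most 1. We first show that adding one congruence to the Lagrangian, as is done in integer programming, can leave nearly the whole duality gap unless the modulus grows linearly with $n$. For compact blocks and an attained Lagrangian dual, we then construct a lower bound from $(2m/\varepsilon)^{O(m^3)}$ subproblems, a number independent of $n$. Each subproblem has $m$ integer variables and is otherwise convex. Whenever the bound is finite, some point violating the constraints by at most $\varepsilon$ has Lagrangian cost at most the bound. For explicitly listed rational blocks whose costs also vary by at most 1, this yields an $\varepsilon$-feasible, $\varepsilon$-optimal solution in time $(2m/\varepsilon)^{O(m^3)}$ times a fixed polynomial in the input length.

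## 1. Introduction

Two ways of controlling a duality gap meet in this paper. The first is the group theoretic duality of Fisher and Shapiro [11]. They price out the constraints of an integer programming (IP) problem but keep Gomory's congruences [13], so that the Lagrangian is evaluated by a shortest route calculation. Bell and Shapiro [3] showed that a large enough group removes the gap. The second is the Shapley–Folkman lemma (Starr [21]), which limits the gap of a separable problem independently of the number of blocks.

Fisher and Shapiro close with the suggestion that their theory could be joined to the nonconvex duality of Falk [9] and Falk and Soland [10]. Our purpose is to do this. We obtain a theory that converges, like the first, at a rate independent of the number of blocks, like the second.

The problem is

$$
\begin{aligned}
v(b)=\min\ & f(x)=\sum_{i=1}^n f_i(x_i)\\
\text{s.t. }\ & g(x)=\sum_{i=1}^n g_i(x_i)=b,\qquad x_i\in X_i .
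\end{aligned}\tag{1.1}
$$

The sets $X_i$ are nonempty and compact, the real functions $f_i$ are lower semicontinuous, and the maps $g_i:X_i\to\mathbb R^m$ are continuous. No convexity or integrality is assumed. Writing $|\cdot|$ for the maximum norm of a vector, we scale the constraints so that

$$|g_i(x_i)-g_i(x_i')|\le 1\qquad\text{for all }x_i,x_i'\in X_i. \tag{1.2}$$

The Lagrangian is $L(u,x)=f(x)+u(g(x)-b)$, and the ordinary dual is

$$w_0=\sup_u\ \min_{x_i\in X_i}L(u,x). \tag{1.3}$$

We assume that (1.3) has an optimal solution $u$. This is automatic when the $X_i$ are finite and the convexified problem is feasible. The Shapley–Folkman lemma then gives a point $x^0$ with

$$|g(x^0)-b|\le m,\qquad L(u,x^0)=w_0\le v(b). \tag{1.4}$$

The main result, Theorem 2.2, replaces the error $m$ in (1.4) by any $\varepsilon\in(0,1]$. We construct a lower bound $w_\varepsilon(b)$ such that, whenever it is finite, some point $x$ satisfies

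$$|g(x)-b|\le\varepsilon,\qquad L(u,x)\le w_\varepsilon(b)\le v(b). \tag{1.5}$$

The bound uses one shortest route table and a family of subproblems, each with only $m$ integer variables. The size of the table and the number of subproblems are $(2m/\varepsilon)^{O(m^3)}$, whatever the value of $n$. For explicitly listed rational blocks, the running time is this quantity times a polynomial of fixed degree in the input length.

Several lines of earlier work should be compared with this. Aubin and Ekeland [1] and Udell and Boyd [22] bound the ordinary duality gap by the nonconvexity of about $m$ blocks. Dey and Xu [6] obtain asymptotically vanishing gaps under smoothness assumptions. For IP problems with integer data, the perturbation function is convex on the residue classes of a suitable modulus (Eisenbrand and Rothvoss [7], Ligthart [20]), so one congruence closes the gap. There are also fast exact algorithms for integer data (Eisenbrand and Weismantel [8], Chen, Mao and Zhang [5]). These IP results depend on the size of the integer coefficients.

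Real data cannot simply be rounded to small integers, because the errors of $n$ blocks add up. Rounding to multiples of $\varepsilon/n$ is safe, but dynamic programming then uses $(n/\varepsilon)^{O(m)}$ states.

The closest work is that of Brinkop, Chen, Chen, Jansen and Zhang [4], who remove $m$ from the exponent of $n$ for IP problems with a small permitted violation. They group nearly equal columns and keep an integer variable for each of the $(m/\varepsilon)^{O(m)}$ groups. The resulting time bound is doubly exponential in $m$ and exponential in $1/\varepsilon$. Ours is exponential in a polynomial of $m$, is polynomial in $1/\varepsilon$ for fixed $m$, and allows arbitrary finite blocks. We know of no earlier bound of this kind, even for zero-one feasibility problems.

Our guarantee is weaker than that of [4] in one respect. They lose nothing in the objective. We lose at most $\varepsilon\|u\|_1$, or alternatively $\varepsilon$ times the largest variation of an $f_i$.

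The proofs use some familiar devices. Rounding at a vertex is taken from Beck and Fiala [2]. The nested fractional solutions of Appendix A follow Grinberg and Sevast'yanov [14], and the pigeonhole argument applied to them follows [8]. Simultaneous Diophantine approximation is used to simplify data, as it is by Frank and Tardos [12].

Section 2 shows that the direct transcription of the IP dual fails for real data, and then constructs $w_\varepsilon(b)$. Section 3 proves that $w_\varepsilon(b)$ is a lower bound, which is the principal step. Section 4 gives the algorithm and its uses, and section 5 lists open questions. The auxiliary lemmas are proved in two appendices.

## 2. Construction of Dual Bounds for Real Data

The direct analogue of the dual in [11] is obtained by choosing a lattice $\Lambda\subset\mathbb R^m$ and putting

$$w_\Lambda(b)=\sup_u\ \inf\{L(u,x):\ x_i\in X_i,\ g(x)-b\in\Lambda\}. \tag{2.1}$$

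Even with one constraint, no modulus of bounded size makes this bound accurate.

**Theorem 2.1.** Let $0<\gamma\le 1/4$, and let $T\ge1/\gamma^2$ be an integer. There is a problem (1.1) with $m=1$ and $n=2T+1$, satisfying (1.2) with 2 in place of 1, for which

$$w_0=0,\qquad v(b)=\gamma,\qquad v(b')\ge\gamma-|b'-b|\ \text{ for all }b',$$

and $w_{q\mathbb Z}(b)\le5\gamma^2$ for every real modulus $0<q\le\gamma T$.

*Proof:* Put $\theta=1/(2T)$. Each of the first $2T$ blocks contributes $0$, $1-\theta$ or $1+\theta$ at no cost. The last block contributes any $s\in[-1,1]$ at cost $\min(|s|,\gamma)$. The totals of the first $2T$ blocks form the set

$$A=\{j+i\theta:\ 0\le j\le2T,\ |i|\le j,\ i\equiv j \pmod 2\}.$$

Every point of $[0,2T]$ is within 1 of $A$, and every point of $[T,2T]$ is within $\theta$ of $A$. Hence $v\le\gamma$ on the first interval and $v\le\theta$ on the second.

Let $j_0=\lfloor(1-2\gamma)T\rfloor-1$ and $b=j_0+\frac12$. Since $(j_0+1)\theta\le\frac12-\gamma$, the distance from $b$ to $A$ is at least $\gamma$. This proves the assertions about $v$. Also $w_0=0$, because costs are non-negative and $b$ lies in the convex hull of $A$.

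Choose $z^-\in[0,q]$ and $z^+\in[T,T+q]$ congruent to $b$ modulo $q$. Then $b=\alpha z^-+(1-\alpha)z^+$, where

$$0\le\alpha\le\frac{3\gamma T+3/2}{3T/4}=4\gamma+\frac2T .$$

Averaging the Lagrangian over optimal solutions for $z^-$ and $z^+$ cancels the multiplier. Thus $w_{q\mathbb Z}(b)\le\alpha\gamma+\theta\le4\gamma^2+1/T\le5\gamma^2$. ∎

The example combines two effects. The blocks move in steps close to a lattice, and their small departures from it add up to a nearly continuous drift. We shall count the steps by integer variables and treat the drift by convexity.

Fix an optimal $u$ in (1.3), and let $X_i^0$ be the set of minimizers of $f_i+ug_i$. The optimality condition for $u$ is $b\in\sum_i\operatorname{conv}g_i(X_i^0)$. By the Shapley–Folkman lemma, at most $m$ of the convex hulls are needed in this representation. We therefore obtain points $x_i^0\in X_i^0$ satisfying (1.4). Put $t=b-g(x^0)$, so that $|t|\le m$.

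A *move* of block $i$ is a pair $e=(i,x_i)$ with $x_i\in X_i$. Its displacement and cost are

$$d_e=g_i(x_i)-g_i(x_i^0)\in[-1,1]^m,\qquad r_e=f_i(x_i)-f_i(x_i^0)+ud_e\ge0 .$$

A *selection* $S$ is a set of moves from distinct blocks. We write $d(S)$ and $r(S)$ for the sums over $S$. Applying $S$ to $x^0$ gives a point $x$ with

$$g(x)-b=d(S)-t,\qquad L(u,x)=w_0+r(S), \tag{2.2}$$

and every point arises in this way.

We need some constants that depend only on $m$ and $\varepsilon$. Let $\delta=1/\lceil19m^2/\varepsilon\rceil$. For positive integers $B,h,a$ define

$$F(B,h,a)=J\bigl(a+2J(h+m)\bigr),\qquad\text{where }J=2(4B/\delta)^m .$$

Put

$$
\begin{aligned}
&K_1=(2/\delta)^m,\quad Q=2m/\delta,\quad N_0=2Q^m(4m+2K_1Q^m)/\delta,\\
&N_1=F(m,K_1,N_0),\quad N_2=K_1N_1,\quad H=4m^{m+1}/\delta,\\
&K_2=(2N_2/\delta)^m,\quad N_3=2F(N_2+m+1,K_2,N_2),\quad M=K_2N_3 .
\end{aligned}
$$

The integers on the first two lines are at most $(2m/\varepsilon)^{O(m)}$. Those on the third are at most $(2m/\varepsilon)^{O(m^2)}$. An infimum over an empty set is $+\infty$.

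The first part of the construction is a set of blocks that will not be convexified. Divide $[-1,1]^m$ into $K_2$ closed cubes of side $\delta/N_2$. For each cube $\sigma$, consider the blocks having a move with displacement in $\sigma$, and rank them by the least cost of such a move. Let $E_\sigma$ contain the first $N_3$ of them, or all of them if there are fewer. The blocks in $E=\bigcup_\sigma E_\sigma$ are called *reserved*. There are at most $M$ of them.

Let $\Gamma=(\delta/M)\mathbb Z^m\cap[-M,M]^m$, and let $\tilde d_e$ be a point of $\Gamma$ nearest to $d_e$, chosen by rounding each coordinate. A selection $S$ from the reserved blocks satisfies $|\tilde d(S)-d(S)|\le\delta$. The shortest route table is

$$\Phi(z)=\inf\{r(S):\ S\text{ a selection from }E,\ \tilde d(S)=z\},\qquad z\in\Gamma. \tag{2.3}$$

The second part is a list of candidate lattices. A *frame* is an $m\times m$ matrix $V$, possibly singular, whose entries are multiples of $\delta/(2m^2H)$ in $[-2m,2m]$. A move $e$ is *admissible* for $V$ if there is an $\ell_e\in\mathbb Z^m$ with

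$$|\ell_e|\le H,\qquad|d_e-V\ell_e|\le(m+3)\delta. \tag{2.4}$$

We fix one such $\ell_e$ and call it the *label* of $e$. For a frame $V$ and $z\in\Gamma$, the subproblem is

$$
\begin{aligned}
\omega(V,z)=\inf\ &\sum_e r_ey_e\\
\text{s.t. }\ &\Bigl|\sum_e d_ey_e+z-t\Bigr|\le3\delta,\qquad \sum_e\ell_ey_e\in\mathbb Z^m,\\
&\sum_{e\text{ in block }i}y_e\le1\quad(i\notin E),\qquad y\ge0 .
\end{aligned}\tag{2.5}
$$

Here $e$ ranges over the admissible moves of unreserved blocks, and $y$ has finite support.

The only integer variables in (2.5) are the $m$ coordinates of the total label. Once they are fixed, the problem decomposes by blocks in the usual way. For finite $X_i$, linear programming duality gives

$$
\omega(V,z)=\min_{k\in\mathbb Z^m}\ \sup_{\lambda,\mu}\Bigl\{\lambda(z-t)-3\delta\|\lambda\|_1-\mu k+\sum_{i\notin E}\min\bigl(0,\ \min_{e\text{ in }i}(r_e+\lambda d_e+\mu\ell_e)\bigr)\Bigr\}.
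$$

In contrast to (2.1), the lattice steps have prices of their own, and the multipliers may depend on the discrete choices $V,z,k$.

The third part charges the reserved blocks for their ability to absorb a rounding error. Let

$$\mathcal K(V)=\{k\in\mathbb Z^m:\ |k|\le2mH,\ |Vk|\le3m\},$$

$$\Psi(V,z)=\max_{k\in\mathcal K(V)}\ \min\{\Phi(z'):\ z'\in\Gamma,\ |z'-z-Vk|\le(3m+4)\delta\}. \tag{2.6}$$

The dual bound is

$$w_\varepsilon(b)=w_0+\min_{V,z}\ \{\Psi(V,z)+\omega(V,z)\}. \tag{2.7}$$

Both the number of frames and the size of $\Gamma$ are at most $(2m/\varepsilon)^{O(m^3)}$.

**Theorem 2.2.** Let (1.1) satisfy the assumptions of section 1, let $u$ be optimal in (1.3), and let $0<\varepsilon\le1$. Then

(a) $w_0\le w_\varepsilon(b)\le v(b)$;

(b) if $w_\varepsilon(b)$ is finite, there is a point $x$ with $|g(x)-b|\le\varepsilon$ and $L(u,x)\le w_\varepsilon(b)$.

*Proof:* The first inequality in (a) holds because all $r_e\ge0$. The second is Lemma 3.4 below.

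For (b), let $(V,z)$ attain (2.7), and let $\alpha>0$. Take $y$ feasible in (2.5) with cost at most $\omega(V,z)+\alpha$. Restrict attention to its support, and fix the values of $\sum d_ey_e$ and $\sum\ell_ey_e$. The remaining feasible set is a product of simplices cut by $2m$ equations. We may replace $y$ by a cheapest vertex of this set, at which at most $2m$ blocks are fractional.

Let $S=\{e:y_e=1\}$, and let $y'$ be the rest of $y$. Its total weight is at most $2m$. The vector $k=\sum\ell_ey'_e$ is integer, because the total label and the label of $S$ are integer. By (2.4),

$$|k|\le2mH,\qquad\Bigl|Vk-\sum d_ey'_e\Bigr|\le2m(m+3)\delta\le m .$$

Thus $k\in\mathcal K(V)$. By (2.6) there is a selection $S'$ from the reserved blocks with

$$r(S')\le\Psi(V,z)+\alpha,\qquad|d(S')-z-Vk|\le(3m+5)\delta .$$

The union $S\cup S'$ is a selection, and

$$|d(S\cup S')-t|\le\bigl(3+2m(m+3)+3m+5\bigr)\delta\le19m^2\delta\le\varepsilon .$$

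By (2.2), the corresponding point has Lagrangian cost at most $w_\varepsilon(b)+2\alpha$. The function $L(u,\cdot)$ attains its minimum on the compact set $|g(x)-b|\le\varepsilon$. Letting $\alpha$ tend to zero proves (b). ∎

**Corollary 2.3.** Suppose also that $v(b)$ is finite and that, for some $\kappa\ge0$, we have $v(b')\ge v(b)-\kappa|b'-b|$ whenever $|b'-b|\le\varepsilon$. Then

$$0\le v(b)-w_\varepsilon(b)\le(\kappa+\|u\|_1)\,\varepsilon .$$

*Proof:* The point in Theorem 2.2(b) satisfies $v(b)-\kappa\varepsilon\le f(x)\le w_\varepsilon(b)+\|u\|_1\varepsilon$. ∎

After the constraint is divided by 2, the corollary applies to the example of Theorem 2.1 with $\kappa=2$ and $u=0$. Thus (2.7) converges uniformly in $n$ on the problems that defeat (2.1).

## 3. Validity of the Dual Bound

An individual subproblem (2.5) is not a relaxation of (1.1), since it excludes the inadmissible moves. We must show that every feasible solution is accounted for by some pair $(V,z)$.

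The idea is to let the solution determine the lattice. Its frequently used displacements nearly generate one, and a bounded stock of its own moves can reproduce every short vector of that lattice. We transfer this stock, together with the infrequent moves, to the reserved blocks. Room for the transfer is made by deleting moves whose displacements almost cancel.

Three lemmas are needed. The first two are proved in Appendix A and the third in Appendix B.

**Lemma 3.1.** Let $d_e$, $e\in I$, be finitely many vectors in $[-1,1]^m$ with $|d(I)|\le B$, where $B\ge m$ is an integer. Let at most $h$ subsets of $I$ be given. There is a set $D\subseteq I$ with $|d(D)|\le\delta$ such that every given subset of size at least $F(B,h,a)$ has at least $a$ elements in $D$ and at least $a$ elements outside $D$.

**Lemma 3.2.** Let $U_\tau$ be finitely many disjoint, nonempty, finite families of vectors. Suppose each $U_\tau$ lies in a cube of side $\delta$ and has mean $p_\tau$. For any integers $0\le q_\tau\le|U_\tau|$, there are subfamilies $W_\tau\subseteq U_\tau$ with $|W_\tau|=q_\tau$ and

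$$\Bigl|\sum_\tau d(W_\tau)-\sum_\tau q_\tau p_\tau\Bigr|\le2m\delta .$$

**Lemma 3.3.** For any family of at most $K_1$ vectors $p_\tau\in[-1,1]^m$, there is a frame $V$ with the following properties.

(i) Each $p_\tau$ is within $(m+2)\delta$ of $V\ell$ for some integer vector $\ell$ with $|\ell|\le H$.

(ii) For each $k\in\mathcal K(V)$ there are integers $n_\tau$ with $|n_\tau|\le N_0$ and $|Vk-\sum_\tau n_\tau p_\tau|\le(m+1)\delta$.

It is essential that the errors in these lemmas do not grow with the number of vectors.

**Lemma 3.4.** For every selection $S^*$ with $d(S^*)=t$, there are a frame $V$ and a point $z\in\Gamma$ such that

$$\Psi(V,z)+\omega(V,z)\le r(S^*).$$

Consequently $w_\varepsilon(b)\le v(b)$.

*Proof:* Divide $[-1,1]^m$ into $K_1$ cubes of side $\delta$. Assign each move to one cube containing its displacement, and call that cube its type. A type is *frequent* if $S^*$ has at least $N_1$ moves of that type.

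For each frequent type $\tau$, choose a set $U_\tau$ of exactly $N_1$ such moves, and let $p_\tau$ be their mean displacement. Let $U$ consist of the sets $U_\tau$ and all moves of $S^*$ of infrequent type. Then $|U|\le N_2$. Put $O_0=S^*\setminus U$.

Let $V$ be the frame given by Lemma 3.3 for the vectors $p_\tau$. Every move in $O_0$ has displacement within $\delta$ of some $p_\tau$, so it is admissible.

*First deletion.* Temporarily give each move in $U_\tau$ the displacement $p_\tau$. The total displacement of $S^*$ remains $t$. Apply Lemma 3.1 to these vectors and the subsets $U_\tau$, with $B=m$, $h=K_1$ and $a=N_0$. Call the resulting set $D_1$.

Let $s_\tau=|U_\tau\setminus D_1|$ and $O_1=O_0\setminus D_1$. Let $U_0$ be the set of infrequent moves of $S^*$ outside $D_1$, and put

$$\zeta=d(U_0)+\sum_\tau s_\tau p_\tau .$$

Then $|\zeta|\le|U|$, and

$$N_0\le s_\tau\le N_1-N_0,\qquad|\zeta+d(O_1)-t|\le\delta. \tag{3.1}$$

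*Second deletion.* By (3.1), $|d(O_1)|\le N_2+m+1$. For each of the $K_2$ small cubes $\sigma$, let $C_\sigma$ be the set of moves of $O_1$ whose blocks are in $E_\sigma$. Apply Lemma 3.1 to $O_1$ and these subsets, with $B=N_2+m+1$, $h=K_2$ and $a=N_2$. Deleting the resulting set from $O_1$ leaves a selection $O_2$ with

$$|\zeta+d(O_2)-t|\le2\delta. \tag{3.2}$$

Every $E_\sigma$ of size $N_3$ now has at least $N_2$ blocks unused by $O_2$. If $|C_\sigma|<N_3/2$, this was true before the deletion. Otherwise the deletion removed at least $N_2$ moves of $C_\sigma$.

*Transfer to the reserved blocks.* We assign a substitute $e'$ to every $e\in U$, including the moves of $U$ that lie in $D_1$. A move whose block is reserved is its own substitute.

Treat the other moves one at a time, and let $\sigma$ be a small cube containing $d_e$. The block of $e$ was not included in $E_\sigma$. Hence $E_\sigma$ has size $N_3$, and each of its blocks has a move with displacement in $\sigma$ and cost at most $r_e$. At least $N_2$ of these blocks are unused by $O_2$, and at most $N_2-1$ hold other substitutes. We can therefore choose $e'$ in an unused block.

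Split $O_2$ into its moves $O_E$ in reserved blocks and its remaining moves $O$. The substitutes together with $O_E$ form a selection from $E$. For every $W\subseteq U$, the set $W'$ of its substitutes satisfies

$$r(W')\le r(U),\qquad|d(W')-d(W)|\le\delta. \tag{3.3}$$

*Choice of the subproblem.* We have $|\zeta+d(O_E)|\le|U|+|O_E|\le M$. Choose $z\in\Gamma$ within $\delta$ of $\zeta+d(O_E)$. By (3.2), $|d(O)+z-t|\le3\delta$. The moves in $O$ are admissible and their total label is integer. Thus the incidence vector of $O$ is feasible in (2.5), and

$$\omega(V,z)\le r(O). \tag{3.4}$$

Now let $k\in\mathcal K(V)$, and take the integers $n_\tau$ of Lemma 3.3(ii). By (3.1), $0\le s_\tau+n_\tau\le N_1$. Lemma 3.2 gives sets $W_\tau\subseteq U_\tau$ of these sizes. For $W=U_0\cup\bigcup_\tau W_\tau$ we obtain

$$|d(W)-\zeta-Vk|\le2m\delta+(m+1)\delta .$$

Consider the selection $S=W'\cup O_E$ from the reserved blocks. The substitution (3.3), the choice of $z$, and the rounding of $d$ to $\tilde d$ each add an error of at most $\delta$. Therefore

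$$|\tilde d(S)-z-Vk|\le(3m+4)\delta,\qquad r(S)\le r(U)+r(O_E).$$

Since $k$ was arbitrary, $\Psi(V,z)\le r(U)+r(O_E)$. Add (3.4). The sets $U$, $O_E$ and $O$ are disjoint subsets of $S^*$ and costs are non-negative, so the sum is at most $r(S^*)$. The last assertion of the lemma follows from (2.2). ∎

## 4. Computation and Use of the Dual Bound

In this section the $X_i$ are finite, the values of $f_i$ and $g_i$ are listed, and all data are rational. Identical blocks may be listed once with a multiplicity written in binary. In that case a solution is reported by the number of copies taking each value. We take $1/\varepsilon$ to be an integer and denote the input length by $\mathcal L$.

STEP 1: Solve the linear program in which each block takes a convex combination of its values. If it is infeasible, so is (1.1). Otherwise an optimal dual solution gives $u$, and rounding a basic optimal solution within its support gives $x^0$.

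STEP 2: Form the reserved set $E$. Compute the table (2.3) by a shortest route calculation with one stage for each reserved block and one node at each stage for each point of $\Gamma$.

STEP 3: For each frame, find the labels (2.4) and the values (2.6) by enumeration. Solve (2.5) for each $z\in\Gamma$, and compute (2.7). If $w_\varepsilon(b)=+\infty$, then (1.1) is infeasible.

STEP 4: Round the best subproblem and complete it from the table, as in the proof of Theorem 2.2(b).

**Theorem 4.1.** For listed rational blocks satisfying (1.2), the algorithm either proves that (1.1) is infeasible or finds $u$, $w_\varepsilon(b)$ and a point $x$ satisfying (1.5). In particular, $f(x)\le v(b)+\varepsilon\|u\|_1$. Its running time is

$$(2m/\varepsilon)^{O(m^3)}\,\mathcal L^{O(1)}, \tag{4.1}$$

where both implied constants are absolute.

*Proof:* Correctness follows from Theorem 2.2. All finite infima are now attained, so we may take $\alpha=0$ in its proof.

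The tables and enumerations have size at most $(2m/\varepsilon)^{O(m^3)}$ per move or frame. A rational mixed integer linear program with $m$ integer variables can be solved in time $m^{O(m)}$ times a fixed polynomial in its length (Lenstra [18], Kannan [15]). This applies to (2.5). The remaining work is sorting and linear programming.

With multiplicities, at most $M$ copies are reserved, and we list these individually. In the linear and mixed integer programs, one variable counts the copies of a block that take a given value. After step 1, copies with different values in $x^0$ are listed as separate blocks.

In a basic solution with $h$ coupling equations, the number of positive variables exceeds the number of listed blocks by at most $h$. A listed block with $p$ positive variables loses at most $p-1$ copies when these variables are rounded down. Thus at most $h$ individual copies are fractional. Taking $h=m$ in step 1 and $h=2m$ in step 4 gives the bounds used in section 2. ∎

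The dependence on $u$ can be removed when the block costs have bounded variation.

**Corollary 4.2.** For listed rational blocks satisfying (1.2), each of the following can be done in time (4.1).

(a) Suppose each $f_i$ varies by at most 1 on $X_i$, and allow any of the constraints to be inequalities. Either prove infeasibility, or find a point that violates each constraint by at most $\varepsilon$ and costs at most the optimal value plus $\varepsilon$.

(b) Find a point for which the largest coordinate of $g(x)-b$ is within $\varepsilon$ of its minimum possible value.

*Proof:* Let $q$ be a common denominator of the data in an inequality. Its slack is a multiple of $1/q$ with a bound of polynomial length. The slack can therefore be represented by copies of a block with the two values $0$ and $1/q$. Hence Theorem 4.1, with zero objective, either refutes a given system of equations and inequalities or satisfies it within $\varepsilon/2$.

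For (a), add the constraint $f(x)\le\theta$, where $\theta$ is a multiple of $\varepsilon/2$. If the system is refuted for some $\theta\ge\sum_i\max f_i$, the problem is infeasible. Every $\theta<\sum_i\min f_i$ is infeasible. Bisection between these values ends with an infeasible $\theta$ and a point satisfying the system for $\theta+\varepsilon/2$ within $\varepsilon/2$. This point costs at most $\theta+\varepsilon$, and the optimal value exceeds $\theta$.

For (b), apply the same bisection to the system $g(x)-b\le\theta(1,\ldots,1)$. ∎

We mention four uses of the corollary.

1. An integer variable with finite bounds is a sum of identical zero-one blocks. Part (a) therefore covers bounded IP problems with $m$ constraints and rational coefficients in $[-1,1]$, however large the denominators and bounds are.

2. Part (a) covers continuous separable problems of the kind studied in [10], with variables in $[0,1]$, constraint coefficients in $[-1,1]$, and 1-Lipschitz costs whose values at rational points are available as rationals. Restrict the variables to a grid of mesh $\varepsilon/(2n)$, relax the constraints by $\varepsilon/2$, and use accuracy $\varepsilon/2$.

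3. In scheduling on $m$ unrelated machines, each job is a block. Part (b) gives a makespan within $\varepsilon p_{\max}$ of the optimum, where $p_{\max}$ is the largest finite processing time. The linear programming rounding of Lenstra, Shmoys and Tardos [19] gives the error $p_{\max}$.

4. Applied to $(g-b,\,b-g)$, part (b) computes within $\varepsilon$ the distance from a point to a Minkowski sum of finite sets of diameter at most 1. The discrepancy of a matrix with $m$ rows is a special case after scaling.

The general form of (4.1) cannot be avoided under the usual complexity assumptions. If the constraint data are integers and each block varies by at most $\Delta$, then scaling by $1/\Delta$ and taking $\varepsilon=1/(2\Delta)$ makes (1.5) exact. A running time polynomial in $\log(1/\varepsilon)$ would therefore solve the subset sum problem in polynomial time.

Moreover, under the exponential time hypothesis, Knop, Pilipczuk and Wrochna [16] exclude time $2^{o(m\log m)}$ for deciding whether $Ax=b$ has a non-negative integer solution. This holds even for zero-one matrices whose number of columns and right hand sides are $O(m\log m)$. Under that hypothesis, the exponent $O(m^3)$ in (4.1) cannot be replaced by $o(m)$.

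## 5. Conclusions

Group theoretic duality extends to separable nonconvex problems with real data, provided it is changed in two respects. The lattice must be allowed to fit the data only approximately, and the multipliers must be allowed to depend on a few discrete choices. With these changes, the Shapley–Folkman error can be reduced to any $\varepsilon$ using a number of subproblems that is polynomial in $1/\varepsilon$ for fixed $m$ and independent of the number of blocks.

Three questions remain. We have not determined the right exponent in (4.1), and our constants are far too large for direct computation. We do not know whether the same running time permits $f(x)\le v(b)$ with no error in the objective. Finally, Fisher and Shapiro also proposed a combination with generalized Benders decomposition. This would require a construction valid for many right hand sides at once, whereas our reserved blocks depend on $b$.

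## Appendix A. Rounding and Deletion

**Lemma A.1.** Let $d_e\in\mathbb R^m$, $e\in I$, be finitely many vectors, let $y\in[0,1]^I$, and let at most $h$ subsets of $I$ be given. There is a $y'\in[0,1]^I$ with at most $m$ fractional coordinates such that

- $\sum y'_ed_e=\sum y_ed_e$;
- $y'_e=y_e$ whenever $y_e$ is an integer;
- $|y'(C)-y(C)|\le h+m$ for each given subset $C$, where $y(C)=\sum_{e\in C}y_e$.

*Proof:* Fix the integer coordinates of $y$. Pass to a vertex of the set of points of the cube having the same values of $\sum y_ed_e$ and of every $y(C)$. At most $h+m$ coordinates are then fractional. Fix the integer coordinates again, and pass to a vertex preserving only $\sum y_ed_e$. This leaves at most $m$ fractional coordinates. The second operation changes at most $h+m$ coordinates, each by at most 1. ∎

*Proof of Lemma 3.1:* Let $J=2(4B/\delta)^m$ and $y^0=0$. For $j=0,\ldots,J/2-1$, obtain $y^{j+1}$ by applying Lemma A.1 to

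$$y^j+\frac{\mathbf 1-y^j}{J-j}.$$

By induction, for every given subset $C$,

$$\sum_e y^j_ed_e=\frac jJ\,d(I),\qquad\Bigl|y^j(C)-\frac jJ|C|\Bigr|\le j(h+m).$$

Let $D_j=\{e:y^j_e=1\}$. These sets are nested, because a coordinate equal to 1 is never changed. Since $y^j$ has at most $m$ fractional coordinates and $j\le J/2$,

$$|d(D_j)|\le\frac B2+m\le2B,\qquad\Bigl||D_j\cap C|-\frac jJ|C|\Bigr|\le J(h+m).$$

The box $[-2B,2B]^m$ is covered by $J/2$ cubes of side $\delta$. Two of the $J/2+1$ vectors $d(D_j)$ therefore lie in one cube, say those with indices $j<j'$. Put $D=D_{j'}\setminus D_j$. Then $|d(D)|\le\delta$, and

$$|C\cap D|\ge\frac{|C|}J-2J(h+m),\qquad|C\setminus D|\ge\frac{|C|}2-J(h+m).$$

Both quantities are at least $a$ when $|C|\ge F(B,h,a)$. ∎

*Proof of Lemma 3.2:* The system

$$0\le y_e\le1,\qquad y(U_\tau)=q_\tau\ \text{ for all }\tau,\qquad\sum_e y_ed_e=\sum_\tau q_\tau p_\tau$$

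has the solution $y_e=q_\tau/|U_\tau|$ for $e\in U_\tau$. Take a vertex, and suppose it has $\varphi$ fractional coordinates lying in $s$ of the families. Then $\varphi\le s+m$. Each of these families contains at least two fractional coordinates, so $s\le\varphi/2$ and $\varphi\le2m$.

Round the fractional coordinates to a zero-one vector $\hat y$, preserving each sum $q_\tau$. The change in displacement equals

$$\sum_\tau\sum_{e\in U_\tau}(\hat y_e-y_e)(d_e-p_\tau).$$

This sum has at most $2m$ nonzero terms, each of norm at most $\delta$. ∎

## Appendix B. A Lattice for a Family of Real Vectors

We prove Lemma 3.3 by constructing a lattice and then replacing it by a frame.

**Lemma B.1.** For any family of at most $K_1$ vectors $p_\tau\in[-1,1]^m$, there are vectors $\pi_\tau$ with $|p_\tau-\pi_\tau|\le\delta$ that generate a lattice $\Lambda$, possibly of rank less than $m$, with the following property. Every $\lambda\in\Lambda$ with $|\lambda|\le4m$ is within $m\delta$ of $\sum_\tau n_\tau p_\tau$ for some integers $|n_\tau|\le N_0$.

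*Proof:* A *relation* on a subfamily is a nonzero integer vector $(c_\tau)$ with

$$\max|c_\tau|\le Q^m,\qquad\Bigl|\sum c_\tau p_\tau\Bigr|\le\delta .$$

Put $\rho=\delta/(2Q^m)$. Suppose a subfamily of at most $m+1$ vectors has real coefficients $a_\tau$ with $\max|a_\tau|=1$ and $|\sum a_\tau p_\tau|\le\rho$. One coefficient is $\pm1$. Apply Dirichlet's theorem to the others. It gives an integer $1\le q\le Q^m$ such that every $qa_\tau$ is within $1/Q$ of its nearest integer $c_\tau$. Then $\max|c_\tau|=q$, and

$$\Bigl|\sum c_\tau p_\tau\Bigr|\le q\rho+m/Q\le\delta .$$

Thus the subfamily has a relation.

Choose a maximal subfamily $P_0$ having no relation. By the preceding argument, it has at most $m$ members and satisfies

$$\Bigl|\sum_{\tau\in P_0}a_\tau p_\tau\Bigr|\ge\rho\max_{\tau\in P_0}|a_\tau|\qquad\text{for all real }a_\tau. \tag{B.1}$$

In particular, its members are linearly independent and generate a lattice $\Lambda_0$. If $P_0$ is empty, take $\Lambda_0=\{0\}$.

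For $\tau\notin P_0$, there is a relation on $P_0\cup\{\tau\}$, and its coefficient on $p_\tau$ is nonzero. Write it as

$$q_\tau p_\tau=\lambda_\tau+\eta_\tau,\qquad1\le q_\tau\le Q^m,\quad\lambda_\tau\in\Lambda_0,\quad|\eta_\tau|\le\delta .$$

Put $\pi_\tau=\lambda_\tau/q_\tau$. For $\tau\in P_0$ put $\pi_\tau=p_\tau$. Then $|p_\tau-\pi_\tau|\le\delta$. The group $\Lambda$ generated by these vectors is contained in $(\prod q_\tau)^{-1}\Lambda_0$, so it is a lattice.

Let $\lambda\in\Lambda$ with $|\lambda|\le4m$. Modulo $\Lambda_0$, it equals $\sum_{\tau\notin P_0}a_\tau\pi_\tau$ for some integers $0\le a_\tau<q_\tau$. Apply Lemma A.1, with no subsets, to the vectors $\eta_\tau$ and the weights $a_\tau/q_\tau$, and round the remaining fractional weights. This gives $\beta_\tau\in\{0,1\}$ such that

$$\Bigl|\sum_{\tau\notin P_0}(a_\tau/q_\tau-\beta_\tau)\eta_\tau\Bigr|\le m\delta .$$

Put $n_\tau=a_\tau-\beta_\tau q_\tau$, so that $|n_\tau|\le Q^m\le N_0$. We have $\lambda=\lambda_0+\sum_{\tau\notin P_0}n_\tau\pi_\tau$ for some $\lambda_0\in\Lambda_0$. The last display says that

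$$\Bigl|\lambda-\lambda_0-\sum_{\tau\notin P_0}n_\tau p_\tau\Bigr|\le m\delta .$$

Finally, $|\lambda_0|\le4m+2K_1Q^m$. By (B.1), the integer coefficients of $\lambda_0$ with respect to $P_0$ have absolute value at most $(4m+2K_1Q^m)/\rho=N_0$. ∎

*Proof of Lemma 3.3:* Let $\Lambda$ be the lattice of Lemma B.1, and let $s$ be its rank. If $s=0$, take $V=0$. Otherwise take a Korkin–Zolotarev basis $b_1,\ldots,b_s$, and write $\|\cdot\|$ for the Euclidean norm.

By Lagarias, Lenstra and Schnorr [17; Theorems 2.1 and 2.3], $\|b_i\|$ is at most $\sqrt s$ times the $i$th successive minimum, and $\prod\|b_i\|\le s^s\det\Lambda$. The generators $\pi_\tau$ have Euclidean norm at most $2\sqrt m$, so $\|b_i\|\le2m$. If $\pi_\tau=\sum_i c_ib_i$, Cramer's rule and Hadamard's inequality give

$$|c_i|\,\|b_i\|\le m^m\|\pi_\tau\|\le2m^{m+1}. \tag{B.2}$$

Some basis vectors may be very short. Put $a_i=\max(1,\lfloor\delta/\|b_i\|\rfloor)$, so that $\delta/2\le\|a_ib_i\|\le2m$. Let $V_0$ have the columns $a_ib_i$, followed by $m-s$ zero columns. Round its entries to obtain a frame $V$. Then

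$$|(V-V_0)k|\le\delta\qquad\text{whenever }|k|\le2mH. \tag{B.3}$$

For (i), let $\ell_i$ be $c_i/a_i$ rounded toward zero, and let $\ell_i=0$ for $i>s$. By (B.2), $|\ell_i|\le4m^{m+1}/\delta=H$. Also

$$\|(c_i-a_i\ell_i)b_i\|\le(a_i-1)\|b_i\|\le\delta,$$

so $|\pi_\tau-V_0\ell|\le m\delta$. Together with (B.3) and $|p_\tau-\pi_\tau|\le\delta$, this proves (i).

For (ii), let $k\in\mathcal K(V)$. Then $V_0k\in\Lambda$, and (B.3) gives $|V_0k|\le3m+\delta\le4m$. Lemma B.1 approximates $V_0k$ within $m\delta$ by a combination of the required form. By (B.3), the same combination approximates $Vk$ within $(m+1)\delta$. ∎
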